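# Ekeland variational principles for nonconvex domination sets: a characterization of metrizable nuclear spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bao and Gutiérrez extended the Ekeland variational principle for vector equilibrium problems from ordering cones to domination sets that are closed under addition. We study how much further the domination set can be generalized when the bifunction is bounded and has a bounded continuous potential. If the final space is metrizable and nuclear, in particular finite dimensional, Ekeland points exist for all such data if and only if each bounded part of the domination set has a linear scalarization. In every other metrizable locally convex space we construct a closed domination set that violates this condition and still yields Ekeland points for all such data. In separable spaces it generates a dense semigroup, so every lower-semicontinuous monotone function on the space is constant. In a Banach space ordered by a closed normal cone containing the perturbation direction, free-disposal counterexamples to the condition exist exactly when the space is infinite dimensional and the direction is not interior to the cone.

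**KEYWORDS**

Ekeland variational principle; vector equilibrium problem; nonconvex domination set; scalarization; nuclear space; Steinitz lemma

**AMS CLASSIFICATION**

58E30; 49J27; 90C29; 46A11

## 1. Introduction

Oettli and Théra [1] carried the Ekeland variational principle [2] over to equilibrium problems whose bifunction satisfies the triangle inequality. Castellani and Giuli [3] replaced that inequality with cyclical antimonotonicity, which means that the bifunction dominates the increments of a potential. Vector versions of both results are available when the final space is ordered by a convex cone, and they are usually proved by scalarization (see [4–8]).

Bao and Gutiérrez [9, Theorem 4.17] showed that neither convexity nor homogeneity of the ordering set is needed. Their principle works for a domination set $E$ that is closed under addition, so that the induced relation is still a preorder. This raises two questions. Which sets $E$ admit an Ekeland principle at all? Must every such set be contained, at least on bounded parts, in a nontrivial closed set that is stable under addition?

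We address these questions for bounded bifunctions with a bounded continuous potential. These hypotheses of boundedness and continuity do not refer to $E$, so they isolate the role of the domination set. The answer depends on the final space $Y$, which is assumed to be metrizable and locally convex.

When $Y$ is nuclear, Theorem 3.5 shows that there is no room for improvement. If the principle holds for all the data above, then each bounded part of $E$ lies in a closed half-space having the perturbation direction in its interior. No convexity, closedness or transitivity is assumed.

When $Y$ is not nuclear, Theorem 4.5 provides a closed set $E$, the sum of a ray and a null sequence, for which the principle holds although no such half-space exists. If $Y$ is separable, the only closed preorder extending $\le_E$ is the trivial one. Theorem 4.6 replaces the ray with a normal ordering cone in a Banach space, such as the positive cone of $c_0$, $\ell_p$ or $L_p[0,1]$, $1\le p<\infty$.

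The closest earlier results on nuclearity concern additive subgroups and rearrangements of series. Among metrizable locally convex spaces, the nuclear ones are characterized by the weak closedness of closed subgroups [10,11] and by the Lévy–Steinitz theorem [12,13]. We use the two geometric ideas behind those works, namely rearrangement of finite sums and lattices with short generators but large holes. The additional difficulty in the construction is that elements of $E$ may be used in any order and any number of times, together with arbitrary elements of the ordering cone.

Section 2 contains the definitions and three classical tools. Section 3 gives the necessary and sufficient condition in nuclear spaces. Section 4 constructs the examples and derives the characterizations.

## 2. Preliminaries

Throughout, $Y$ is a real metrizable locally convex space, $(p_k)$ is an increasing sequence of seminorms defining its topology, $Y^*$ is its topological dual and $q\in Y\setminus\{0\}$. For $A\subset Y$, we write $\operatorname{co}A$ for the convex hull, $\operatorname{cone}A$ for the set of nonnegative linear combinations, and $\operatorname{sg}A$ for the set of finite sums of elements of $A$, with repetitions allowed. The positive polar cone of a cone $D$ is $D^+$. For a seminorm $p$ we put $B_p:=\{y:p(y)\le1\}$. A mapping into $Y$ is called bounded if its range is bounded.

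A set $E\subset Y$ is called a *domination set* if
$$0\in E,\qquad E+[0,+\infty)q\subset E.$$
We write $y_1\le_E y_2$ if $y_2-y_1\in E$. Let $(X,d)$ be a nonempty complete metric space. A function $g:X\to Y$ is a *potential* of $f:X\times X\to Y$ if
$$g(x_2)-g(x_1)\le_E f(x_1,x_2),\qquad \forall x_1,x_2\in X. \tag{1}$$

In [9, Theorem 4.17] it is assumed that $E+E\subset E$, that $E$ is vectorially closed in direction $q$, and that $g$ is strictly decreasingly lower-semicontinuous with respect to $E$. It is also assumed that for each $x\in X$ there is $M\in\mathbb R$ such that
$$u\in X,\quad g(u)+d(x,u)q\le_E g(x)\ \Longrightarrow\ g(u)-g(x)\not\le_E Mq. \tag{2}$$
For each $x_0\in X$, that theorem gives a point $\bar x\in X$ satisfying
$$g(\bar x)+d(x_0,\bar x)q\le_E g(x_0), \tag{3}$$
$$f(\bar x,x)+d(\bar x,x)q\not\le_E0,\qquad\forall x\in X\setminus\{\bar x\}. \tag{4}$$

**Definition 2.1.** A domination set $E$ has the *Ekeland property* if, for every nonempty complete metric space $(X,d)$ and every bounded $f:X\times X\to Y$ with a bounded continuous potential, some $\bar x\in X$ satisfies (4).

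**Remark 1.** Assertion (3) is left out because requiring it together with (4) forces $E+E\subset E$. Indeed, given $e_1,e_2\in E$, take $X=\{0,1,2\}\subset\mathbb R$,
$$g(0)=0,\qquad g(1)=-e_1-q,\qquad g(2)=-e_1-e_2-2q,$$
and $f(x_1,x_2)=g(x_2)-g(x_1)$. Only $\bar x=2$ can satisfy (4), and then (3) with $x_0=0$ reads $e_1+e_2\in E$.

**Definition 2.2.** A set $A\subset Y$ is *scalarizable* if there is $\lambda\in Y^*$ with $\lambda(q)=1$ and $\lambda\ge0$ on $A$. It is *boundedly scalarizable* if all its bounded subsets are scalarizable.

By the separation theorem,
$$A\text{ is scalarizable}\iff -q\notin\operatorname{cl}\operatorname{cone}A. \tag{5}$$

An *$E$-walk* is a finite or infinite sequence
$$s_0=0,\qquad s_n=s_{n-1}+e_n+t_nq,$$
with specified $e_n\in E$ and $t_n\ge0$. Its *length* is $\sum_n t_n$.

We need three known results. The first is the scalar Ekeland principle for continuous functions.

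**Theorem 2.3** ([2]). *Let $(X,d)$ be complete, let $T:X\to\mathbb R$ be continuous and bounded from below, and let $x_0\in X$. There is $\bar x\in X$ such that $T(\bar x)+d(x_0,\bar x)\le T(x_0)$ and $T(x)+d(\bar x,x)>T(\bar x)$ for all $x\ne\bar x$.*

The second describes nuclearity by the Kolmogorov widths
$$\delta_n(A,p):=\inf_{\dim F\le n}\ \sup_{a\in A}\ \inf_{y\in F}p(a-y),$$
where $F$ runs over the linear subspaces of $Y$.

**Theorem 2.4** (Mityagin [14]; see [15, Chapter 9]). *Fix $\gamma>0$. The space $Y$ is nuclear if and only if for each continuous seminorm $p$ there is a continuous seminorm $r\ge p$ with $\delta_n(B_r,p)=O(n^{-\gamma})$.*

In particular, bounded subsets of a nuclear space are precompact, and a normed space is nuclear exactly when it is finite dimensional.

**Theorem 2.5** (Dvoretzky–Milman; see [16,17]). *Let $\psi$ be a real Lipschitz function on the unit sphere of an infinite dimensional Banach space. For all $n$ and $\varepsilon>0$ there is an $n$-dimensional subspace on whose unit sphere the oscillation of $\psi$ is less than $\varepsilon$.*

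## 3. Ekeland variational principles in nuclear spaces

We begin with three facts that do not need nuclearity. The first is the usual linear scalarization argument (compare [4,7]).

**Proposition 3.1.** *Every boundedly scalarizable domination set $E$ has the Ekeland property.*

**Proof.** Let $f$ and its potential $g$ be as in Definition 2.1. The vectors
$$f(x,u)-g(u)+g(x),\qquad -f(x,u)-tq\qquad(x,u\in X,\ t\in[0,1])$$
form a bounded set $B$. Choose $\lambda\in Y^*$ with $\lambda(q)=1$ and $\lambda\ge0$ on $E\cap B$. Let $\bar x$ be given by Theorem 2.3 for $\lambda\circ g$ and the complete metric $\min\{d,1\}$.

Suppose that (4) fails at some $x\neq\bar x$, and put $t=\min\{d(\bar x,x),1\}$. Then $-f(\bar x,x)-tq\in E\cap B$. Together with (1), this gives
$$\lambda(g(x))-\lambda(g(\bar x))\le\lambda(f(\bar x,x))\le-t,$$
contrary to the choice of $\bar x$. □

**Lemma 3.2.** *Let $E$ be a domination set and $C\subset Y$ a bounded set. Suppose that for each $0$-neighborhood $W$ there is a finite $E$-walk in $C$ that ends in $W$, has length at least $1$, and has all $t_n>0$. Then $E$ fails the Ekeland property on a closed discrete subset of $\mathbb R$.*

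**Proof.** Choose such walks with endpoints $r_k$ satisfying $p_k(r_k)\le2^{-k}$, and perform their steps one after another. The resulting infinite walk $(s_n)$ has infinite length. It stays in the bounded set $C+\{r_1+\dots+r_k:k\ge0\}$.

Put $x_n=t_1+\dots+t_n$ and $X=\{x_n:n\ge0\}$, a closed discrete subset of $\mathbb R$. Define $g(x_n)=-s_n$ and $f(x,u)=g(u)-g(x)$. These data satisfy the requirements of Definition 2.1, but for every $n$,
$$f(x_n,x_{n+1})+|x_{n+1}-x_n|q=-e_{n+1}\le_E0. \qquad\square$$

**Proposition 3.3.** *Let $E$ be a domination set that is convex or satisfies $q\in\operatorname{int}E$. Then $E$ has the Ekeland property if and only if it is scalarizable.*

**Proof.** Sufficiency follows from Proposition 3.1. Suppose that $E$ is not scalarizable.

Let $E$ be convex. By (5) there are $r_k\to0$ with $r_k-q\in\operatorname{cone}E$. For a large integer $m$, depending on $k$, we have $e:=(r_k-q)/m\in E$. The $m$ equal steps $e+q/m$ form a walk of length $1$ along the segment $[0,r_k]$. The union of these segments is bounded, so Lemma 3.2 applies.

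Now let $q+U\subset E$ for a $0$-neighborhood $U$. By (5) and rational approximation, there are $e_1,\dots,e_m\in E$, an integer $Q\ge1$ and $u\in U$ with $(e_1+\dots+e_m)/Q=-2q-u$. Hence
$$e_1+\dots+e_m+Q(q+u)+Qq=0.$$
Use $e_1,\dots,e_m$ and $Q$ copies of $q+u$, with all $t_n=Q/(m+Q)$. This walk has length $Q$ and ends at $0$, so Lemma 3.2 applies again. □

For a general domination set, steps cannot be subdivided and almost closed walks cannot be closed. The steps can, however, be reordered. The next lemma is a version for bounded sets of Banaszczyk's extension of the Steinitz lemma [11,12]. We include a proof, which combines a pigeonhole argument in the spirit of Beck [18] with Chobanyan's passage from signs to permutations (see [19]).

**Lemma 3.4.** *Let $Y$ be nuclear and $A\subset Y$ bounded. There is a bounded set $A'$ such that every finite family in $A$ with sum zero can be ordered so that all its partial sums lie in $A'$.*

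**Proof.** We may assume that $A$ is absolutely convex.

*Step 1: a norm in which $A$ has small entropy.* Let $H(p,\varepsilon)$ be the binary logarithm of the least number of sets of $p$-diameter at most $\varepsilon$ that cover $A$. For a continuous seminorm $p$, Theorem 2.4 gives $\delta_n(A,p)=O(n^{-7})$. Thus, for small $\varepsilon$, the set $A$ lies within distance $\varepsilon/4$ of a $p$-ball of radius $O(1)$ in a subspace of dimension $O(\varepsilon^{-1/7})$. Covering this ball gives
$$H(p,\varepsilon)=O\big(\varepsilon^{-1/7}\log(1/\varepsilon)\big).$$
Since $H(p,\varepsilon)=0$ for large $\varepsilon$, there is $C_p$ with $H(p,\varepsilon)\le C_p\varepsilon^{-1/6}$ for all $\varepsilon>0$.

Choose $c_j>0$ so small that $c_jp_j\le1$ on $A$ and $H(c_jp_j,\varepsilon)\le2^{-j}\varepsilon^{-1/6}$ for all $\varepsilon$. On $\operatorname{span}A$ define $\|y\|:=\sup_{j\ge1}c_jp_j(y)$. The balls of this norm are bounded in $Y$, and $A$ lies in its unit ball. Intersecting the covers for the different $j$, we obtain
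$$H(\|\cdot\|,\varepsilon)\le\varepsilon^{-1/6}. \tag{6}$$

*Step 2: every finite sequence in $A$ has signs for which all signed partial sums have norm at most $5$.* Put $A_0=A$ and, for $k\ge1$,
$$L_k=2^{2^k},\qquad P_k=L_1\cdots L_k\le L_k^2,\qquad A_k=\{y\in P_kA:\|y\|\le L_k^{-3}\}.$$
Consider $L_k$ vectors of $A_{k-1}$. Their $2^{L_k}$ subset sums lie in $P_kA$. By (6), this set is covered by at most $2^{L_k^{5/6}}$ sets of diameter at most $L_k^{-3}$. Two of the subset sums therefore lie in the same set. Subtracting them, we find a nonempty subfamily with a signed sum in $A_k$.

Given a nonempty finite sequence in $A_{k-1}$, put its terms one at a time on a waiting list. Whenever the list has $L_k$ terms, remove a subfamily as above and append its signed sum to a new sequence. The new sequence lies in $A_k$ and is strictly shorter than the old one.

Any signs for the new sequence induce signs for the old one, the terms never removed being given the sign $+$. Each signed partial sum of the old sequence is then a signed partial sum of the new one plus fewer than $L_k$ signed terms of $A_{k-1}$, namely those waiting at that moment.

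Start with $k=1$ and repeat until the sequence is empty. The resulting signed partial sums of the original sequence have norm at most
$$L_1+\sum_{k\ge2}L_kL_{k-1}^{-3}=4+\sum_{k\ge1}L_k^{-1}<5.$$

*Step 3: reordering.* Order a family with sum zero so that the largest norm $M$ of a partial sum is as small as possible, and choose signs by Step 2. Let $S_n^+$ and $S_n^-$ be the sums of those among the first $n$ terms that received the signs $+$ and $-$, respectively. Then $\|S_n^\pm\|\le(M+5)/2$.

List the terms with sign $+$ in their order, followed by the others in reverse order. Since the total sum is zero, every new partial sum equals some $S_n^+$ or $-S_n^-$. Hence $M\le(M+5)/2$, and we may take $A'=\{y\in\operatorname{span}A:\|y\|\le5\}$. □

We can now state the main result of this section.

**Theorem 3.5.** *Let $Y$ be metrizable and nuclear. A domination set $E\subset Y$ has the Ekeland property if and only if it is boundedly scalarizable. If it is not, the property fails on a closed discrete subset of $\mathbb R$ for a bifunction of the form $f(x,u)=g(u)-g(x)$.*

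**Proof.** Sufficiency is Proposition 3.1. Suppose that a bounded set $A\subset E$ is not scalarizable. We may assume that $0\in A$. By (5), for each $k$ there are $a_1,\dots,a_m\in A$ and a positive integer $Q$ such that
$$r_k:=q+\frac{a_1+\dots+a_m}{Q}\quad\text{satisfies}\quad p_k(r_k)\le\frac1k.$$
Repeating the list and adding zeros, we arrange that $k\le Q\le m$. Put $\tau=Q/m\in(0,1]$.

The set $G:=\{\theta kr_k:k\ge1,\ \theta\in[0,1]\}$ is bounded. The vectors $a_i+\tau q-\tau r_k$ have sum zero and belong to the bounded set $A+[0,1]q-G$, which does not depend on $k$. By Lemma 3.4, we can order them so that their partial sums lie in a bounded set $A'\ni0$ independent of $k$. Consequently,
$$s_n:=\sum_{i=1}^n(a_i+\tau q)\in C:=A'+G\qquad\text{whenever }n\tau\le k.$$

Let $h=\lceil1/\tau\rceil$, so that $1\le h\tau\le2$. The points $s_{lh}$, $0\le l\le k/2$, lie in the precompact set $C$. Given a $0$-neighborhood $W$, for sufficiently large $k$ there are therefore indices $l<l'$ in this range with $s_{l'h}-s_{lh}\in W$.

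The steps between these two points form an $E$-walk in $C-C$. It ends in $W$, has length at least $1$, and has all $t_n=\tau>0$. Lemma 3.2 and its proof give the result. □

**Remark 2.** Take $Y=\mathbb R^2$ and $q=(0,1)$.

1. The restriction to bounded parts is needed. The set $E=\{(n,t):n=0,1,2,\dots,\ t\ge-n^2\}$ is closed and stable under addition. It is not scalarizable, but its part with $n\le N$ is scalarized by $\lambda(y)=Ny_1+y_2$. Thus it has the Ekeland property.

2. Absence of cycles is not sufficient. Let $E=\{(0,0),(1,-1),(-\sqrt2,-1)\}+[0,+\infty)q$. Since $\sqrt2$ is irrational, no $E$-walk of positive length ends at $0$. The three generators do not form a scalarizable set, so $E$ fails the Ekeland property.

## 4. Ekeland variational principles in nonnuclear spaces

First we prove a principle that requires no transitivity. Its scalar potential is defined by chains, as in [3] and [9, Theorem 3.2], with a penalty for jumps of the kind used by Fathi and Pageault [20].

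**Proposition 4.1.** *Let $E$ be a domination set and $p$ a continuous seminorm. Suppose that for each $R>0$ the lengths of the finite $E$-walks in $RB_p$ are bounded by a number $L(R)$. Then $E$ has the Ekeland property. More precisely, if the data in Definition 2.1 satisfy $p\circ f\le R$ and $p\circ g\le R$, then for each $x_0\in X$ there is $\bar x$ satisfying (4) and $d(x_0,\bar x)\le L(3R+1)$.*

**Proof.** Put $L=L(3R+1)$. Call $(a,b)\in X\times X$ a *move* if $f(a,b)+d(a,b)q\le_E0$. For a move, the vectors
$$e=-f(a,b)-d(a,b)q,\qquad e'=f(a,b)-g(b)+g(a)$$
belong to $E$. Hence $0,\ -f(a,b),\ g(a)-g(b)$ is an $E$-walk of length $d(a,b)$.

Consider $x\in X$ and a finite list of moves $(a_i,b_i)$, $1\le i\le n$. Put
$$b_0=x,\qquad \eta_i=p(g(a_i)-g(b_{i-1})),\qquad \eta=\sum_{i=1}^n\eta_i.$$
For $k\le l$ we have
$$\sum_{i=k}^l(g(a_i)-g(b_i))=g(a_k)-g(b_l)+\sum_{i=k+1}^l(g(a_i)-g(b_{i-1})).$$
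If $\eta_{k+1}+\dots+\eta_l\le1$, it follows that the concatenation of the walks of the moves $k,\dots,l$ stays in $(3R+1)B_p$. In that case $\sum_{i=k}^l d(a_i,b_i)\le L$.

Split the list from left to right into maximal blocks of this kind. For every block except the last, $\eta_{k+1}+\dots+\eta_{l+1}>1$, and these sums involve disjoint sets of indices. There are thus at most $\eta+1$ blocks, so $\sum_i d(a_i,b_i)\le L(\eta+1)$.

Define
$$T(x):=\sup\Big\{\sum_i d(a_i,b_i)-L\eta\Big\},$$
where the supremum is over all finite lists of moves, including the empty one. Then $0\le T\le L$. Only $\eta_1$ depends on $x$, so $|T(x)-T(x')|\le Lp(g(x)-g(x'))$ and $T$ is continuous. Placing a move $(a,b)$ at the head of a list shows that $T(a)\ge d(a,b)+T(b)$.

The point $\bar x$ given by Theorem 2.3 therefore admits no move $(\bar x,x)$ with $x\ne\bar x$, and it satisfies $d(x_0,\bar x)\le L$. □

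The next construction places prescribed vectors in $\operatorname{sg}E$, while making a walk travel far before it can produce them. A *hole of depth $R$* for a function $\psi$ consists of linearly independent vectors $v_1,\dots,v_n$, called its generators, and a point $u\in V:=\operatorname{span}\{v_1,\dots,v_n\}$ such that
$$\psi>0\ \text{ on }V\setminus\{0\},\qquad \psi(\ell-u)\ge R\quad\forall\ell\in\mathbb Zv_1+\dots+\mathbb Zv_n.$$
For instance, the center of a cell of the Euclidean lattice $\varepsilon\mathbb Z^n$ gives a hole of depth $\varepsilon\sqrt n/2$.

**Proposition 4.2.** *Let $D\ni q$ be a closed convex cone. Let $\psi:Y\to[0,+\infty)$ be continuous and sublinear, with $\psi(q)>0$ and $\psi(y)\le\psi(y+b)$ for all $y\in Y$, $b\in D$. Let $\lambda_0\in Y^*$, possibly zero, satisfy $\lambda_0(q)=0$, and put $H=\{y:\lambda_0(y)\ge0\}$. Assume the following.*

*(P1) For each $0$-neighborhood $U$, each closed subspace $Z$ of finite codimension and each $R>0$, there is a hole of depth $R$ for $\psi$ with generators in $U\cap Z$.*

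*(P2) For each finite $A\subset H$, the points $z\in H$ such that $\psi(z+y)>0$ for all $y\in\operatorname{cone}A$ are dense in $H$.*

*Then, for each nonempty separable set $S\subset H$, there is a set $K$, consisting of $0$ and a null sequence, such that $S\subset\operatorname{cl}\operatorname{sg}K$ and the closed domination set $E=K+D$ has the Ekeland property.*

**Proof.** Call a finite set $A$ *positive* if $\psi>0$ on $\operatorname{co}A$. For such a set, compactness of $\operatorname{co}A$ gives a constant $\beta(A)$ such that
$$y=\sum_{a\in A}\alpha_aa,\ \ \alpha_a\ge0\quad\Longrightarrow\quad \max\Big\{\sum_{a\in A}\alpha_a,\ \psi(-y)\Big\}\le\beta(A)\psi(y). \tag{7}$$
By the Hahn–Banach theorem and compactness, there are finitely many continuous linear functionals, each bounded above by $\psi$, whose maximum exceeds $\psi/2$ on $\operatorname{co}A$. Their common kernel $Z(A)$ satisfies
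$$\psi(y)\le2\psi(y+z),\qquad\forall y\in\operatorname{cone}A,\ z\in Z(A). \tag{8}$$

*Step 1: construction.* Let $(U_j)$ be a decreasing base of $0$-neighborhoods. Let $(y_j)$ list each point of a countable dense subset of $S$ infinitely often. Put $A_0=\{q\}$ and $Z_0=\ker\lambda_0$.

Suppose that a positive set $A_{j-1}\subset H$ and a closed subspace $Z_{j-1}$ of finite codimension have been chosen. By (P2), there is $z_j\in H\cap(y_j+U_j)$ such that $A_{j-1}\cup\{z_j\}$ is positive. Set
$$Z_j=Z_{j-1}\cap Z(A_{j-1}\cup\{z_j\}),\qquad R_j=2j(1+\beta(A_{j-1}))+2.$$
By (P1), take a hole of depth $R_j+1$ with generators $v_{j,i}\in U_j\cap Z_j$, and let $\Lambda_j$ be the lattice they generate. Translate the point of the hole by a lattice vector and perturb it slightly. We obtain a combination $u_j$ of the $v_{j,i}$ with positive rational coefficients such that
$$\psi(\ell-u_j)\ge R_j,\qquad\forall\ell\in\Lambda_j. \tag{9}$$
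Choose a positive integer $M_j$ such that $M_ju_j$ has integer coefficients and $\psi(-z_j)/M_j\le2^{-j}$. Then choose a positive integer $N_j$ such that
$$w_j:=\frac1{N_j}\Big(\frac{z_j}{M_j}-u_j\Big)\in U_j.$$
The vectors $v_{j,i}$ and $w_j$ form *level $j$*. Add them to $A_{j-1}$ to obtain $A_j\subset H$.

The set $A_j$ is positive. Indeed, a convex combination of its elements has the form $y+v$, where $y\in\operatorname{cone}(A_{j-1}\cup\{z_j\})$ and $v\in\operatorname{span}\Lambda_j\subset Z_j$. If an element of $A_{j-1}\cup\{w_j\}$ has positive weight, then $\psi(y)>0$, and (8) gives $\psi(y+v)>0$. Otherwise $y=0$ and $v\ne0$, so $\psi(v)>0$.

Let $K$ consist of $0$ and all the levels. Level $j$ is a finite subset of $U_j$, so $K$ has the required form, and $K+D$ is closed. Moreover,
$$z_j=M_jN_jw_j+M_ju_j\in\operatorname{sg}K.$$
Hence $S\subset\operatorname{cl}\operatorname{sg}K$.

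*Step 2: bounded walks have bounded length.* Consider a finite $E$-walk $s_0,\dots,s_m$ with $\psi(s_n)\le R$ for all $n$, and put $J=\lceil R\rceil+1$. Write $e_n=k_n+b_n$ with $k_n\in K$ and $b_n\in D$, and fix for each nonzero $k_n$ one label $v_{j,i}$ or $w_j$.

Let $\nu_j(n)$ count the labels $w_j$ in the first $n$ steps. Let $a_i(n)\in\operatorname{cone}A_i$ be the sum of $(t_1+\dots+t_n)q$ and those among $k_1,\dots,k_n$ whose level is at most $i$. Call $n$ *regular* if $\nu_j(n)\le N_j$ for all $j>J$.

For every $i$ and $n$ there are $z\in Z_{i+1}$ and $b\in D$ with
$$s_n=a_i(n)+z+b+\sum_{j>i}\frac{\nu_j(n)}{N_jM_j}z_j.$$
If $n$ is regular and $i\ge J$, then monotonicity and sublinearity give
$$\psi(a_i(n)+z)\le\psi(a_i(n)+z+b)\le R+\sum_{j>i}2^{-j}\le J.$$
Since $Z_{i+1}\subset Z(A_i\cup\{z_{i+1}\})$, inequality (8) yields
$$\psi(a_i(n))\le2J\qquad(n\text{ regular},\ i\ge J). \tag{10}$$

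Suppose that $\nu_j(n)=N_j$ for some $n$ and some $j>J$, and take the first such $n$. This $n$ is regular, and for some $\ell\in\Lambda_j$,
$$a_j(n)-a_{j-1}(n)=\ell-u_j+z_j/M_j.$$
By (9), (7) and (10),
$$R_j\le\psi(a_j(n))+\psi(-a_{j-1}(n))+\frac{\psi(-z_j)}{M_j}\le2J(1+\beta(A_{j-1}))+1<R_j,$$
a contradiction. Thus $m$ is regular, and (7) and (10) give
$$t_1+\dots+t_m\le\beta(A_J)\psi(a_J(m))\le2J\beta(A_J).$$
This bound depends only on $R$. Proposition 4.1 applies with $p(y)=\max\{\psi(y),\psi(-y)\}$. □

It remains to find deep holes with short generators. The next two lemmas follow the volume method of [10,11].

**Lemma 4.3.** *Let $r$ and $p$ be norms on an $n$-dimensional space. There is a hole for $p$ with generators in $B_r$ and depth*
$$\rho=\frac{\sqrt n}{20}\Big(\frac{\operatorname{vol}B_r}{\operatorname{vol}B_p}\Big)^{1/n}.$$

**Proof.** Choose coordinates in which a random vector uniformly distributed in $B_r$ has identity covariance. For $n$ independent copies, expansion of the determinant gives $\mathbb E\det(\xi_1,\dots,\xi_n)^2=n!$. Hence there are $v_1,\dots,v_n\in B_r$ with
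$$|\det(v_1,\dots,v_n)|\ge\sqrt{n!}\ge(n/e)^{n/2}.$$
By Markov's inequality, at least half of $B_r$ lies in the Euclidean ball of radius $\sqrt{2n}$. Thus $\operatorname{vol}B_r\le2(4\pi e)^{n/2}$. Since $4e\sqrt\pi<20$, we get
$$|\det(v_1,\dots,v_n)|>(\sqrt n/20)^n\operatorname{vol}B_r=\operatorname{vol}(\rho B_p).$$
The translates of $\rho B_p$ by the lattice generated by the $v_i$ therefore do not cover the space. Any uncovered point can be taken as $u$. □

**Lemma 4.4.** *If $Y$ is not nuclear, then some continuous seminorm $p$ satisfies (P1) in place of $\psi$.*

**Proof.** Suppose that no continuous seminorm does. For each continuous seminorm $p$, Lemma 4.3 then gives a continuous seminorm $r\ge p$, a closed subspace $Z$ of finite codimension and a constant $C$ such that
$$\Big(\frac{\operatorname{vol}(B_r\cap V)}{\operatorname{vol}(B_p\cap V)}\Big)^{1/n}\le Cn^{-1/2} \tag{11}$$
for every $n$-dimensional $V\subset Z$ on which $p$ is a norm. Apply this statement three times in succession, intersect the subspaces and multiply the inequalities. With new $r$, $Z$ and $C$, the right-hand side of (11) becomes $Cn^{-3/2}$.

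Put $\delta=\delta_n(B_r\cap Z,p)\le1$ and suppose that $\delta>0$. Choose successively $y_1,\dots,y_n\in B_r\cap Z$, each at $p$-distance greater than $\delta/2$ from the span of its predecessors. They form a basis of a space $V$ on which $p$ is a norm. In the coordinates of this basis,
$$\operatorname{vol}(B_r\cap V)\ge2^n/n!.$$
The Hahn–Banach theorem gives linear functionals $\lambda_k$ with $|\lambda_k|\le p$, $\lambda_k(y_i)=0$ for $i<k$, and $\lambda_k(y_k)>\delta/2$. The triangular map $(\lambda_1,\dots,\lambda_n)$ sends $B_p\cap V$ into $[-1,1]^n$, so
$$\operatorname{vol}(B_p\cap V)\le(4/\delta)^n.$$
Therefore $\delta/(2n)\le Cn^{-3/2}$. In all cases, $\delta_n(B_r\cap Z,p)\le2Cn^{-1/2}$.

Let $P$ be a continuous projection onto $Z$, and put $m=\dim\ker P$ and $r'=\max\{r,r\circ P\}$. Since $B_{r'}\subset(B_r\cap Z)+\ker P$, we have $\delta_{n+m}(B_{r'},p)\le2Cn^{-1/2}$. By Theorem 2.4, $Y$ is nuclear, a contradiction. □

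The next two theorems are the main results of this section.

**Theorem 4.5.** *Let $Y$ be metrizable and not nuclear, and let $q\in Y\setminus\{0\}$. There is a set $K$, consisting of $0$ and a null sequence, such that*

*(a) $E=K+[0,+\infty)q$ is closed and has the Ekeland property;*

*(b) $-q\in\operatorname{cl}\operatorname{sg}K$.*

*If $Y$ is separable, $K$ can be chosen so that $\operatorname{sg}K$ is dense in $Y$.*

**Proof.** Take $p$ from Lemma 4.4. Property (P1) passes to larger seminorms, so we may assume that $p(q)>0$. The space $Y/\ker p$ is infinite dimensional, since otherwise (P1) would fail for $Z=\ker p$. We apply Proposition 4.2 with
$$D=[0,+\infty)q,\qquad\lambda_0=0,\qquad\psi(y)=\inf_{t\ge0}p(y+tq).$$

Choose $\lambda\in Y^*$ with $|\lambda|\le p$ and $\lambda(q)=p(q)$. For $v\in\ker\lambda$ and $t\ge0$ we have $tp(q)\le p(v+tq)$, and so $p(v)\le2p(v+tq)$. Thus $\psi\ge p/2$ on $\ker\lambda$, and $\psi$ inherits (P1) from $p$.

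For finite $A$, the subspace $\operatorname{span}(A\cup\{q\})+\ker p$ is proper, so its complement is dense. Each point of the complement has positive $p$-distance from $\operatorname{span}(A\cup\{q\})$. This proves (P2).

Finally, take $S=\{-q\}$, or $S=Y$ in the separable case. □

Recall that a convex cone $D$ in a normed space is *normal* if there is $c>0$ such that $\|b\|\le c\|b+b'\|$ for all $b,b'\in D$. A set $E$ is *free-disposal* with respect to $D$ if $E+D\subset E$.

**Theorem 4.6.** *Let $Y$ be an infinite dimensional Banach space, $D$ a closed convex normal cone, and $q\in D\setminus\{0\}$ with $q\notin\operatorname{int}D$. There is a set $K$, consisting of $0$ and a null sequence, such that*

*(a) the closed free-disposal set $E=K+D$ has the Ekeland property;*

*(b) $-q\in\operatorname{cl}\operatorname{sg}K$.*

*If $Y$ is separable, $\operatorname{int}D=\emptyset$ and $D-D$ is dense, then $K$ can be chosen so that $\operatorname{sg}K$ is dense in $Y$.*

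**Proof.** We apply Proposition 4.2 with $\psi(y)=\operatorname{dist}(y,-D)$. This function is sublinear, Lipschitz and $D$-monotone, and $\psi(q)\ge\|q\|/c$.

For $b,b'\in D$, normality gives $\|b\|\le c(\|y+b\|+\|-y+b'\|)$. Hence
$$\|y\|\le(c+1)(\psi(y)+\psi(-y)).$$
Put $\kappa=1/(4(c+1))$. On each pair of opposite unit vectors, $\psi$ takes a value at least $2\kappa$. By Theorem 2.5, every closed subspace of finite codimension contains, for each $n$, an $n$-dimensional subspace on which $\psi\ge\kappa\|\cdot\|$. For each $\varepsilon>0$, Lemma 4.3 gives in this subspace a hole for $\psi$ of depth $\kappa\varepsilon\sqrt n/20$, with generators of norm at most $\varepsilon$. This proves (P1). For (P2) we distinguish two cases.

*Case 1: some $q'\in D\setminus\operatorname{int}D$ satisfies $\lambda(q')>0$ for all $\lambda\in D^+\setminus\{0\}$.* Separating $D$ from exterior points that tend to $q'$, we find $\lambda_k\in D^+$ with $\|\lambda_k\|=1$ and $\lambda_k(q')\to0$. Every weak\* cluster point belongs to $D^+$ and vanishes at $q'$. Thus $\lambda_k\to0$ in the weak\* topology.

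We claim that $D+F$ has empty interior for each finite dimensional subspace $F$. Otherwise, by Baire's theorem, there is a compact set $C\subset F$ such that $D+C$ contains a ball, say with center $y_0$ and radius $\varepsilon>0$. Then $\lambda_k(y_0)-\varepsilon\ge\min_C\lambda_k$, and in the limit $-\varepsilon\ge0$, a contradiction.

If $\psi(z+y)=0$ for some $y\in\operatorname{cone}A$, then $-z\in D+\operatorname{span}A$. The claim therefore gives (P2) with $\lambda_0=0$ and $H=Y$.

*Case 2: there is no such $q'$.* Since $q\in D\setminus\operatorname{int}D$, there is $\lambda_0\in D^+\setminus\{0\}$ with $\lambda_0(q)=0$. If $A\subset H$ and $\lambda_0(z)>0$, then $z+\operatorname{cone}A$ does not meet $-D$. Such points $z$ are dense in $H$, so (P2) holds.

In both cases $-q\in H$, and we take $S=\{-q\}$.

Under the additional assumptions, let $(b_n)$ be dense in the intersection of $D$ with the unit ball. The point $q'=\sum_n2^{-n}b_n$ satisfies the condition of Case 1, so we may take $S=Y$. □

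**Corollary 4.7.** *(i) Let $Y$ be a metrizable locally convex space and $q\in Y\setminus\{0\}$. Every domination set with the Ekeland property is boundedly scalarizable if and only if $Y$ is nuclear.*

*(ii) Let $Y$ be a Banach space, $D$ a closed convex normal cone and $q\in D\setminus\{0\}$. Every domination set that is free-disposal with respect to $D$ and has the Ekeland property is boundedly scalarizable if and only if $\dim Y<\infty$ or $q\in\operatorname{int}D$.*

**Proof.** The sufficiency assertions follow from Theorem 3.5 and Proposition 3.3; note that a free-disposal domination set contains $D$. By (5), the compact sets $K\subset E$ of Theorems 4.5 and 4.6 are not scalarizable, which gives necessity. □

**Remark 3.** Let $K$ and $E$ be as in Theorem 4.5 or 4.6.

1. The Ekeland property of $E$ cannot be obtained by applying [9, Theorem 4.17] to a larger domination set. Since $\operatorname{cl}\operatorname{sg}K$ is stable under addition and contains $-q$, there are $y_n\to0$ with $y_n-nq\in\operatorname{sg}K$. On the compact space $X=\{0\}\cup\{1/n:n\ge1\}$, define the continuous function $g(0)=0$, $g(1/n)=-y_n$. Let $E'\supset K$ be any domination set with $E'+E'\subset E'$, closed or not. For every $n$,
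$$g(1/n)+q/n\le_{E'}g(0),\qquad g(1/n)-g(0)\le_{E'}-nq.$$
Hence assumption (2) fails for $E'$ at $x=0$.

2. Suppose that $\operatorname{sg}K$ is dense. A preorder extending $\le_E$ contains all pairs $(y-s,y)$ with $s\in\operatorname{sg}K$. If its graph is closed, it is therefore $Y\times Y$. Likewise, if $\varphi:Y\to\mathbb R\cup\{\pm\infty\}$ is lower-semicontinuous and $\le_E$-monotone, then each set $\{z:\varphi(z)\le\varphi(y)\}$ is closed and dense. Thus $\varphi$ is constant. By Theorem 4.6, this occurs for free-disposal sets in $c_0$, $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, for every nonzero positive direction $q$.

3. By Proposition 3.3, $\operatorname{co}E$ fails the Ekeland property. Nonconvexity is therefore essential in these examples.

**Remark 4.** The necessary conditions above concern principles that hold for all the data in Definition 2.1. They do not limit results whose boundedness and semicontinuity hypotheses are adapted to $E$ and exclude some of those data, as the hypotheses of [9, Theorem 4.17] may do.
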